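\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Attainable Convergence Rates in Differentially Private Distributed Stochastic Optimization with Time-Varying Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Growing sample sizes let a network of agents converge to the exact optimum with a finite privacy budget over infinitely many iterations, while protecting one sample in every batch. This paper determines how fast such convergence can be. For strongly convex costs, nondecreasing sample sizes $\gamma_k$ and a regular target rate $r_k$, mean-square error $O(r_k^2)$ is attainable if and only if $\sum_k(r_k^{-p}-r_{k-1}^{-p})/\gamma_k^p<\infty$, where $p=1$ for pure and $p=2$ for approximate differential privacy. When the series converges, a gradient-tracking algorithm attains the rate with any prescribed budget. When it diverges, every algorithm with a finite budget fails on almost every mixture of two suitable data distributions. In particular, with $N_k=\gamma_1+\dots+\gamma_k$ and $\gamma_k=o(N_k)$, the nonprivate error $O(1/N_k)$ is compatible with pure privacy exactly when $\sum_kN_k^{-1/2}<\infty$, and with approximate privacy exactly when $\sum_k1/\gamma_k<\infty$. In these cases every agent can even attain the limiting covariance of the centralized nonprivate estimator. Finally, the least pure budget for distributed mean estimation is found up to absolute constants when it is below one.
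\end{abstract}

\section{Introduction}
Sensor networks, power grids and learning systems make decisions by exchanging quantities computed from personal data. An observer of these exchanges may be able to reconstruct the data. Differential privacy \cite{DR} limits what any observer can learn, and it has been applied extensively to distributed optimization \cite{HMV,WN,CW}. A system that runs indefinitely faces a particular difficulty: privacy losses accumulate, so a guarantee for each iteration says little about the whole run.

In distributed stochastic optimization, each agent sees its cost only through samples. Increasing the sample size with time reduces the variance of the gradient estimates, and without privacy this gives the optimal sample complexity with few communications \cite{Lei}. A larger batch also dilutes the influence of any one sample, which makes the same device useful for privacy.

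Wang and Zhang \cite{WZ} used this observation to obtain exact convergence together with a finite cumulative budget. For sample sizes of order $k^\gamma$, their conditions require $\gamma>1/2$, and their mean-square error bounds are no better than $O(k^{-1/2})$, however large $\gamma$ is. Later work treats nonconvex costs, quantization and directed graphs, for fixed datasets and with parameters tuned to the horizon \cite{CWZ1,CWZ2}. All these results are sufficient conditions for particular algorithms. Optimal private rates are known for a single final estimate \cite{LR,Gao}. Lower bounds for continual release \cite{DNPR,Jain} use worst-case streams on which the target changes, whereas here the samples are identically distributed and the target is fixed. The guarantees in \cite{George} for continual estimation of a fixed mean match single-release lower bounds up to logarithmic factors. To our knowledge, two questions raised by \cite{WZ} therefore remain open. (1) Which pairs of sample sizes and convergence rates are compatible with a finite budget? (2) When does privacy have to slow convergence at all?

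This paper answers both questions. Its contributions are the following.
\begin{itemize}
\item A necessary and sufficient condition is given for a regular rate to be attainable, under both pure and approximate privacy (Corollary~\ref{cor:iff}). Unlike the results of \cite{WZ,CWZ1,CWZ2}, it covers all algorithms. It also shows that exact convergence is possible if and only if $\gamma_k\to\infty$.
\item Necessity follows from a new sequential packing inequality (Theorem~\ref{thm:pack}). The classical packing argument \cite{HT} limits the accuracy at one time. The new inequality shows that these limits add up across time scales, although every estimate concerns the same minimizer.
\item The sample sizes for which privacy is asymptotically free are characterized (Theorem~\ref{thm:clt} and Corollary~\ref{cor:free}). For $\gamma>1$ the mean-square error improves from at best $O(k^{-1/2})$ in \cite{WZ} to the nonprivate order $k^{-1-\gamma}$. For $0<\gamma\le1$ the exact polynomial and logarithmic exponents are found.
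\end{itemize}
Section II states the problem. Section III proves necessity, and Section IV gives the algorithm and its analysis. Section V treats two examples, and Section VI concludes.

{\bf Notations}: $\|\cdot\|$ is the Euclidean norm of a vector, matrix or countable array, and $\|\cdot\|_1$ is the sum of the absolute entries. For a random array, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The all-ones vector is $\one$, and $W=I-\one\one^T/n$. For a nonnegative array $q$ and an index set $E$, $q(E)$ is the sum of $q$ over $E$. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem formulation}
\subsection{Distributed stochastic optimization}
A network of $n\ge2$ agents seeks the minimizer $x^*$ of
\[
f(x)=\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}[\ell_i(x,\xi)],\qquad x\in\mathbb R^d .
\]
The losses $\ell_i$, their sampled gradients $g_i(x,\xi)$ and constants $0<\mu\le L$ are given. An \emph{instance} is a tuple of distributions $(\mathcal D_1,\dots,\mathcal D_n)$ satisfying the next two assumptions.
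\begin{assumption}\label{a1}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a2}
For some $\sigma_g<\infty$ and all $i,x$, we have $\E g_i(x,\xi)=\nabla f_i(x)$ and $\E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_g^2$.
\end{assumption}

\subsection{Distributed algorithms}
Fix positive integers $\gamma_1\le\gamma_2\le\cdots$ and put $N_k=\sum_{l\le k}\gamma_l$. At iteration $k$, Agent $i$ receives a batch of fresh independent samples $\xi_{i,k}^1,\dots,\xi_{i,k}^{\gamma_k}$ from $\mathcal D_i$. The agents then exchange finitely many messages, and Agent $i$ forms an estimate $x_{i,k}$. Its messages and estimates may be any measurable functions of its samples so far, its own independent random numbers and the messages it has received.
\begin{assumption}\label{a3}
The communication graph is undirected and connected. Its weight matrix $A=[a_{ij}]$ is doubly stochastic, with $a_{ij}>0$ exactly when $i=j$ or $i,j$ are neighbors.
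\end{assumption}
Hence the spectral norm $\lambda$ of $A-\one\one^T/n$ is less than one. Assumptions \ref{a1}--\ref{a3} are in force throughout.

The attacker may eavesdrop on all links and collude with all agents except the one being protected. Thus the \emph{view} against Agent $i$ consists of all messages together with the samples and random numbers of the other agents.

\subsection{Differential privacy}
\begin{definition}\label{def:adj}
(Adjacency). Fix $C>0$. Two samples of Agent $i$ are \emph{close} if $\sup_x\|g_i(x,\xi)-g_i(x,\xi')\|_1\le C$. Two sample streams of Agent $i$ are \emph{adjacent} if, in every batch, they differ in at most one position and the two samples there are close.
\end{definition}
\begin{definition}\label{def:dp}
(Differential privacy). Let $\eps>0$ and $0\le\delta<1$. An algorithm is \emph{$(\eps,\delta)$-private} if the following holds for every agent $i$, all fixed streams of the other agents, every horizon $K$ and every measurable set $E$. The views $V,V'$ up to iteration $K$ under two adjacent streams of Agent $i$ satisfy $\mathbb P(V\in E)\le e^\eps\mathbb P(V'\in E)+\delta$.
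\end{definition}
\begin{remark}
This is the guarantee expressed by the cumulative budget of \cite{WZ}, where one sample may change at each iteration and the losses are summed. If a change confined to batch $k$ costs $\eps_k$, then changing the batches one at a time gives $(\sum_k\eps_k,0)$-privacy. Our lower bounds therefore cover that reading of the budget too. They do not concern the weaker requirement of protecting one sample in the entire stream.
\end{remark}

A \emph{rate} is a positive nonincreasing sequence $r_k\to0$. Throughout, $p=1$ if $\delta=0$ and $p=2$ if $\delta>0$. With $1/r_0=0$, define
\begin{equation}\label{S}
S_p(K)=\sum_{k=1}^K\frac{r_k^{-p}-r_{k-1}^{-p}}{\gamma_k^p},\qquad S_p=\lim_{K\to\infty}S_p(K).
\end{equation}

{\bf Problem of interest}: Call a rate \emph{attainable} if some $(\eps,\delta)$-private algorithm has $\E\|x_{i,k}-x^*\|^2=O(r_k^2)$ for every agent and every instance. The constant may depend on the instance. We seek the attainable rates.

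\section{A necessary condition for all algorithms}
\subsection{Privacy analysis}
We first study streams of bits. Fix a horizon $K$. A \emph{causal mechanism} reads $\gamma_k$ bits at iteration $k\le K$ and emits a symbol $\omega_k$ from a countable set. The law of $(\omega_1,\dots,\omega_k)$ depends only on the first $k$ batches. The mechanism is $(\eps,\delta)$-private if its output sequence satisfies the inequality of Definition~\ref{def:dp} whenever at most one bit per batch is changed.

Fix $0<w\le1/7$ and $\theta_0\in[3w,1-4w]$, and put $\theta(\tau)=\theta_0+w\tau$. The \emph{level} of iteration $k$ is the least $j\ge0$ with $\gamma_k\le2^j$. Let $K_j$ be the number of iterations $k\le K$ of level at most $j$.

For $u=(u_0,\dots,u_j)\in[-1,2]^{j+1}$, let $P_u^j$ be the probability mass function of the history $(\omega_1,\dots,\omega_{K_j})$ when the bits are independent and those of level $l$ have mean $\theta(u_l)$. Write $P_\tau^j$ if all $u_l$ equal $\tau$. Two facts will be used.
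\begin{itemize}
\item[(F1)] For $i<j$, the marginal of $P_u^j$ on the first $K_i$ symbols is $P^i_{(u_0,\dots,u_i)}$.
\item[(F2)] If $\tau\in[0,1]$ and $|u_l-\tau|\le2^{-l}$ for all $l$, then $P_u^j(E)\le e^\eps P_\tau^j(E)+\delta$ and $P_\tau^j(E)\le e^\eps P_u^j(E)+\delta$ for all $E$.
\end{itemize}
Fact (F1) is causality. For (F2), the two means in batch $k$ lie in $[2w,1-2w]$ and differ by at most $w/\gamma_k$. Couple the batches independently by Lemma~\ref{lem:couple}, and average the privacy inequality.

For $0<\beta\le1$, a \emph{packing at level $j$} is a finite set of points $\tau\in[0,1]$, with pairwise disjoint sets $E_\tau$ of histories such that $P_\tau^j(E_\tau)\ge\delta+\beta$.

\begin{theorem}\label{thm:pack}
Suppose an $(\eps,\delta)$-private causal mechanism has a packing of size $\Pi_j$ at each level $j$. Let $m=\lceil4e^\eps/\beta^2\rceil$. Then
\begin{align}
\sum_{j\ge0}2^{-j}\lfloor\Pi_j/m\rfloor&\le8(e^\eps-1)/\beta&&\text{if }\delta=0,\label{pack1}\\
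\sum_{j\ge0}\big(2^{-j}\lfloor\Pi_j/m\rfloor\big)^2&\le32\pi^2e^\eps/\beta^2&&\text{if }0\le\delta<1.\label{pack2}
\end{align}
\end{theorem}
\textit{Proof}: For each level we build a curve of arrays indexed by $[0,1]$. Causality bounds a weighted sum of the lengths of these curves, while a large packing forces its curve to be long. Steps 1--3 prove \eqref{pack1}, and Steps 4--5 prove \eqref{pack2}. In both parts, we order the packing at level $j$ and form $\lfloor\Pi_j/m\rfloor$ disjoint \emph{groups} of $m$ consecutive points.

{\it Step 1:} Let $\delta=0$. Let $I\subseteq[0,1]$ be a closed dyadic interval of length $2^{-j}$, with dyadic ancestors $[0,1]=I_0\supset\dots\supset I_j=I$. Define
\[
q_I(\omega)=\max_{u\in I_0\times\dots\times I_j}P_u^j(\omega),\qquad Z_I=\|q_I\|_1 .
\]
The maximum exists because $P_u^j(\omega)$ is a polynomial in $u$. By (F2),
\begin{equation}\label{env}
P_\tau^j\le q_I\le e^\eps P_\tau^j\quad(\tau\in I),\qquad 1\le Z_I\le e^\eps .
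\end{equation}
Let $J=I_i$ with $i<j$, and let $z\in I$. For a history $\omega$ of length $K_j$, let $u(\omega)$ attain the maximum defining $q_J$ at the first $K_i$ symbols of $\omega$. Choose it as a function of those symbols only, and set
\[
\underline q(\omega)=P^j_{(u(\omega),z,\dots,z)}(\omega).
\]
This array depends only on $J$, $z$ and $j$, and $\underline q\le q_I$. Summing first over the last $K_j-K_i$ symbols and using (F1) gives $\|\underline q\|_1=Z_J$. Therefore
\begin{equation}\label{minor}
\|q_I-\underline q\|_1=Z_I-Z_J .
\end{equation}
In particular, $D_I=Z_I-Z_{I_{j-1}}$ is nonnegative for $j\ge1$.

{\it Step 2:} Let $I,I'$ be neighboring dyadic intervals of length $2^{-j}$, with common endpoint $z$ and smallest common ancestor $J=I_i$. The same $\underline q$ serves for both, so \eqref{minor} gives
\[
\|q_I-q_{I'}\|_1\le(Z_I-Z_J)+(Z_{I'}-Z_J)=\sum_{l=i+1}^j(D_{I_l}+D_{I'_l}).
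\]
Every interval in the last sum has $z$ as an endpoint, and $z$ determines the pair $I,I'$. Hence any interval occurs for at most two pairs.

Let $\Lambda_j$ be the sum of $\|q_I-q_{I'}\|_1$ over all these pairs. Let $\bar Z_l$ be the average of $Z_I$ over the intervals of length $2^{-l}$. The sum of $D_I$ over those intervals is $2^l(\bar Z_l-\bar Z_{l-1})$. Thus $\Lambda_j\le2\sum_{l=1}^j2^l(\bar Z_l-\bar Z_{l-1})$, and by \eqref{env},
\begin{equation}\label{len1}
\sum_{j\ge0}2^{-j}\Lambda_j\le4\sum_{l\ge1}(\bar Z_l-\bar Z_{l-1})\le4(e^\eps-1).
\end{equation}

{\it Step 3:} Let $I(\tau)$ be the leftmost dyadic interval of length $2^{-j}$ containing $\tau$. Take a group with first point $\tau$. Its $m$ sets are disjoint, so some member $\tau'$ has $q_{I(\tau)}(E_{\tau'})\le e^\eps/m\le\beta/2$. On the other hand, $q_{I(\tau')}(E_{\tau'})\ge\beta$ by \eqref{env}. Hence $\|q_{I(\tau)}-q_{I(\tau')}\|_1\ge\beta/2$. Different groups span disjoint sets of neighboring pairs, so $\Lambda_j\ge(\beta/2)\lfloor\Pi_j/m\rfloor$. With \eqref{len1}, this proves \eqref{pack1}.

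{\it Step 4:} Now let $\delta$ be arbitrary. Let $s_0,s_1,\dots$ be independent, with the continuously differentiable density $\psi(s)=\cos^2(\pi s/2)$ on $[-1,1]$ and zero elsewhere. The function $\chi=-\psi'/\psi$ satisfies $\E\chi(s_l)=0$ and $\E\chi(s_l)^2=\pi^2$. For $\tau\in[0,1]$ put $u_l=\tau+2^{-l}s_l$, and define
\[
\phi_j(\tau)=\E\sqrt{P_u^j},\qquad Q_j=\|\phi_j(\tau)\|^2\in[0,1],\qquad Q_{-1}=1,
\]
where square roots are taken entrywise. Differentiating the density of $u$ in $\tau$ gives, entrywise,
\[
\phi_j'(\tau)=\sum_{l=0}^j2^lh_{l,j},\qquad h_{l,j}=\E\Big[\chi(s_l)\sqrt{P_u^j}\Big].
\]
Let $\Phi=\E[\sqrt{P_u^j}\mid s_l,\dots,s_j]$. Then $h_{l,j}=\E[\chi(s_l)(\Phi-\phi_j(\tau))]$, so $\|h_{l,j}\|^2\le\pi^2(\E\|\Phi\|^2-Q_j)$.

For $l\ge1$, obtain $u'$ from $u$ by resampling $s_0,\dots,s_{l-1}$. Apply the Cauchy--Schwarz inequality to the symbols after iteration $K_{l-1}$. By (F1),
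\[
\E\|\Phi\|^2=\E\Big\langle\sqrt{P_u^j},\sqrt{P_{u'}^j}\Big\rangle
\le\E\Big\langle\sqrt{P_{(u_0,\dots,u_{l-1})}^{l-1}},\sqrt{P_{(u'_0,\dots,u'_{l-1})}^{l-1}}\Big\rangle=Q_{l-1}.
\]
For $l=0$ we have $\E\|\Phi\|^2=1=Q_{-1}$. Thus $\|h_{l,j}\|^2\le\pi^2(Q_{l-1}-Q_j)$ in all cases. Since $\sum_{l\le j}2^{l-j}\le2$, another use of Cauchy--Schwarz, with $i=j-l$, gives
\[
\sum_{j\ge0}\|2^{-j}\phi_j'(\tau)\|^2\le2\pi^2\sum_{i\ge0}2^{-i}\sum_{j\ge i}(Q_{j-i-1}-Q_j)\le2\pi^2\sum_{i\ge0}2^{-i}(i+1)=8\pi^2 .
\]
Consequently, the lengths $\widetilde\Lambda_j=\int_0^1\|\phi_j'(\tau)\|\,d\tau$ satisfy
\begin{equation}\label{len2}
\sum_{j\ge0}(2^{-j}\widetilde\Lambda_j)^2\le8\pi^2 .
\end{equation}

{\it Step 5:} For a point $\tau$ of the packing, let $e_\tau$ equal $\sqrt{P_\tau^j}$ on $E_\tau$ and zero elsewhere. These arrays are orthogonal and have norm at most one. By (F2), the positive part of $P_\tau^j-e^\eps P_u^j$ has total mass at most $\delta$. Hence
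\[
\Big\langle\sqrt{P_u^j},e_\tau\Big\rangle\ge e^{-\eps/2}\sum_{\omega\in E_\tau}\min\{e^\eps P_u^j(\omega),P_\tau^j(\omega)\}\ge e^{-\eps/2}\beta=:b,
\]
and so $\langle\phi_j(\tau),e_\tau\rangle\ge b$. In a group with first point $\tau$, Bessel's inequality gives a member $\tau'$ with $\langle\phi_j(\tau),e_{\tau'}\rangle\le m^{-1/2}\le b/2$. By Minkowski's inequality, $\int_\tau^{\tau'}\|\phi_j'\|\ge\|\phi_j(\tau')-\phi_j(\tau)\|\ge b/2$. Therefore $\widetilde\Lambda_j\ge(b/2)\lfloor\Pi_j/m\rfloor$, and \eqref{len2} proves \eqref{pack2}. $\hfill\Box$

\begin{remark}
Packing and coupling are standard tools for single-release lower bounds \cite{HT,ASZ}. Used at one time, they control one term of \eqref{pack1}. The new point is the bound on the sum. The quantity $\ln Z_I$ is a maximal leakage \cite{IWK}, $Q_j$ is an average Hellinger affinity, and $\psi$ is the usual prior in the van Trees inequality \cite{GL}.
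\end{remark}

\subsection{Convergence analysis}
Two instances form a \emph{sensitive pair} if their minimizers differ, they differ only in the distribution of Agent 1, and its two distributions $\mathcal D^0,\mathcal D^1$ have a coupling in which the samples are always close. For $\ell_i=\frac12\|x-\xi\|^2$, any two distinct point masses at $\ell_1$-distance at most $C$ give such a pair.

Let instance $\theta\in[0,1]$ give Agent 1 the distribution $(1-\theta)\mathcal D^0+\theta\mathcal D^1$. It satisfies Assumptions \ref{a1} and \ref{a2}, with the variance bound increased by at most $C^2/4$. Denote its cost by $f^\theta$ and its minimizer by $x_\theta^*$.

\begin{theorem}\label{thm:nec}
Let $r_k$ be any rate with $S_p=\infty$. For every $(\eps,\delta)$-private algorithm, every sensitive pair and Lebesgue-almost every $\theta\in(0,1)$,
\[
\liminf_{k\to\infty}\mathbb P_\theta\big(\|x_{2,k}-x_\theta^*\|\le Mr_k\big)\le\delta\qquad\text{for all }M>0 .
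\]
In particular, $\limsup_k\E_\theta\|x_{2,k}-x_\theta^*\|^2/r_k^2=\infty$ for almost every $\theta$.
\end{theorem}
\textit{Proof}: We first separate the minimizers. Let $h=\nabla f^1(x_\theta^*)-\nabla f^0(x_\theta^*)$. Then $\nabla f^{\theta'}(x_\theta^*)=(\theta'-\theta)h$, so
\[
\frac{|\theta'-\theta|\,\|h\|}{nL}\le\|x_\theta^*-x_{\theta'}^*\|\le\frac{|\theta'-\theta|\,\|h\|}{n\mu}.
\]
The upper bound at $\theta'=0$ and $\theta'=1$ gives $\|h\|\ge n\mu\|x_0^*-x_1^*\|$. Hence
\begin{equation}\label{sep}
\|x_\theta^*-x_{\theta'}^*\|\ge(\mu/L)\|x_0^*-x_1^*\|\,|\theta-\theta'|.
\end{equation}

Suppose the theorem fails. Countably many of the intervals $[\theta_0,\theta_0+w]$ cover $(0,1)$. By countable subadditivity there are $w,\theta_0,M,k_0$, some $\beta>0$ and a set $G\subseteq[0,1]$ of positive outer measure $|G|$ such that
\[
\mathbb P_{\theta(\tau)}\big(\|x_{2,k}-x^*_{\theta(\tau)}\|\le Mr_k\big)\ge\delta+\beta\qquad(\tau\in G,\ k\ge k_0).
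\]

Fix $K$ and define a causal mechanism as follows. For each input bit, draw an independent close pair $(\xi^0,\xi^1)$ from the coupling, and give Agent 1 the member selected by the bit. Draw the other agents' samples and run the algorithm. Let $\omega_k$ be $x_{2,k}$ rounded to the lattice $r_k\mathbb Z^d$. The estimates of Agent 2 are functions of the view against Agent 1, so conditioning on the drawn samples shows that this mechanism is $(\eps,\delta)$-private. Independent bits of mean $\theta$ reproduce instance $\theta$.

Let $K_j\ge k_0$, and put $E_\tau=\{\|\omega_{K_j}-x^*_{\theta(\tau)}\|\le(M+\sqrt d)r_{K_j}\}$. By \eqref{sep}, these sets are disjoint for points more than $s$ apart, where $s$ is a constant multiple of $r_{K_j}$. A maximal subset of $G$ with this separation has at least $|G|/(2s)$ points and is a packing. If $K_j<k_0$, take the empty packing and note that $1/r_{K_j}\le1/r_{k_0}$. In both cases
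\[
1/r_{K_j}\le c\,(1+\lfloor\Pi_j/m\rfloor),
\]
with $c$ independent of $j$ and $K$. Since $\gamma_k>2^{j-1}$ at level $j$, grouping \eqref{S} by levels gives
\begin{equation}\label{group}
S_p(K)\le2^p\sum_{j\ge0}\big(2^{-j}/r_{K_j}\big)^p .
\end{equation}
Theorem~\ref{thm:pack} now bounds $S_p(K)$ independently of $K$. This contradicts $S_p=\infty$. $\hfill\Box$

\begin{remark}
The proof uses only the privacy of one agent's sequence of estimates. Secure channels or a trusted curator therefore cannot avoid the obstruction.
\end{remark}

\section{Optimal rates via gradient-perturbation}
Algorithm~\ref{alg} pools consecutive batches into blocks and adds noise once per block. Its update is gradient tracking \cite{QL,PN}, which was combined with growing batches in \cite{Lei}. Withholding releases for geometrically growing periods also appears in \cite{George}. Put
\[
\alpha=\frac{\mu(1-\lambda)^2}{16L^2},\qquad\rho=1-\frac{\alpha\mu}2 .
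\]

\begin{algorithm}[ht]
\caption{Differentially private gradient tracking with pooled batches}\label{alg}
{\bf Initialization:} Choose integers $0=k_0<k_1<\cdots$, noise scales $\sigma_t>0$ and points $z_{i,1}$. Set $y_{i,0}=v_{i,0}=0$, $B_t=\{k_{t-1}+1,\dots,k_t\}$ and $m_t=\sum_{k\in B_t}\gamma_k$.\\
{\bf For $t=1,2,\dots$:} At iteration $k_t$, Agent $i$ sends $(z_{i,t},y_{i,t-1})$ to its neighbors and computes
\begin{align*}
v_{i,t}&=\frac1{m_t}\sum_{k\in B_t}\sum_{l=1}^{\gamma_k}g_i(z_{i,t},\xi_{i,k}^l)+\sigma_t\nu_{i,t},\\
y_{i,t}&=\sum_ja_{ij}y_{j,t-1}+v_{i,t}-v_{i,t-1},\qquad z_{i,t+1}=\sum_ja_{ij}z_{j,t}-\alpha y_{i,t}.
\end{align*}
The coordinates of all $\nu_{i,t}$ are independent. They have density $\frac12e^{-|s|}$ if $\delta=0$ and are standard normal if $\delta>0$.
\end{algorithm}

\subsection{Privacy analysis}
\begin{lemma}\label{lem:priv}
Let $\Delta_t=C|B_t|/m_t$ and $\Gamma_p=\sum_t(\Delta_t/\sigma_t)^p$. Algorithm~\ref{alg} is $(\Gamma_1,0)$-private if $\delta=0$, and $(\Gamma_2/2+\sqrt{2\Gamma_2\ln(1/\delta)},\delta)$-private if $\delta>0$.
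\end{lemma}
\textit{Proof}: Condition on the samples and noises of the agents other than $i$. The view is then a function of $v_{i,1},v_{i,2},\dots$, and $z_{i,t}$ is determined by $v_{i,1},\dots,v_{i,t-1}$. Given these earlier values, adjacent streams change the averaged gradient of block $t$ by at most $\Delta_t$ in the $\ell_1$-norm, and hence also in the Euclidean norm.

For $\delta=0$, apply the Laplace mechanism and adaptive composition \cite{DR}. For $\delta>0$, use three facts about zero-concentrated privacy from \cite{BS}. The Gaussian mechanism has parameter $\Delta_t^2/(2\sigma_t^2)$. These parameters add under adaptive composition. A total parameter $\varrho$ implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-privacy. $\hfill\Box$

Thus, whenever $\Gamma_p<\infty$, multiplying all $\sigma_t$ by one large constant gives any prescribed $\eps>0$.

\subsection{Convergence analysis}
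Let $z_t,y_t,v_t$ be the $n\times d$ matrices whose rows are the agents' variables. Let $\nabla F(z)$ have rows $\nabla f_i(z_i)$, and put $X^*=\one x^{*T}$ and $e_t=v_t-\nabla F(z_t)$. The samples of block $t$ are independent of $z_t$, so
\begin{equation}\label{noise}
\E\|e_t\|^2\le n\sigma_g^2/m_t+2nd\sigma_t^2 .
\end{equation}
By Lemma~\ref{lem:stab} and Minkowski's inequality, every positive sequence $R_t$ with $\liminf R_{t+1}/R_t>\rho$ satisfies
\begin{equation}\label{iss}
\|e_t\|_{L^2}=O(R_t)\quad\Longrightarrow\quad\|z_t-X^*\|_{L^2}+\|y_t\|_{L^2}=O(R_t).
\end{equation}

\begin{definition}
A rate is \emph{regular} if $N_kr_k^2$ is nondecreasing and $\liminf r_{k+1}/r_k>\sqrt\rho$.
\end{definition}
\begin{remark}
The first condition says that the target never gains on the statistical rate $N_k^{-1/2}$. The second holds whenever $r_{k+1}/r_k\to1$, and also for sufficiently slow geometric rates.
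\end{remark}

\begin{theorem}\label{thm:suf}
Let $r_k$ be regular with $S_p<\infty$. Run Algorithm~\ref{alg} with
\[
k_1=1,\qquad k_{t+1}=\min\{k:r_k\le\sqrt\rho\,r_{k_t}\},\qquad\sigma_t=b\,r_{k_t},
\]
and output $x_{i,k}=z_{i,t+1}$ for $k_t\le k<k_{t+1}$. For every $\eps>0$ and all large enough $b$, the algorithm is $(\eps,\delta)$-private. On every instance, $\E\|x_{i,k}-x^*\|^2=O(r_k^2)$ and $x_{i,k}\to x^*$ almost surely. The first $k$ iterations use $O(\ln(1/r_k))$ communication rounds.
\end{theorem}
\textit{Proof}: Put $R_t=r_{k_t}$. By construction, $R_{t+1}\le\sqrt\rho R_t<r_{k_{t+1}-1}$. This gives the number of rounds and, by regularity, $\liminf R_{t+1}/R_t>\rho$. Since $\gamma_k\le\gamma_{k_t}$ on $B_t$,
\begin{equation}\label{blocks}
(1-\rho^{p/2})\sum_t(\gamma_{k_t}R_t)^{-p}\le\sum_t\frac{R_t^{-p}-R_{t-1}^{-p}}{\gamma_{k_t}^p}\le S_p .
\end{equation}
Moreover, $\Delta_{t+1}\le C/\gamma_{k_t}$ and $R_t/R_{t+1}$ is bounded. Hence $\Gamma_p<\infty$, and Lemma~\ref{lem:priv} gives privacy.

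Monotonicity of $N_kr_k^2$ gives $N_{k_{t-1}}\le\rho N_{k_t}$, and so
\begin{equation}\label{size}
m_t\ge(1-\rho)N_{k_t}\ge(1-\rho)\gamma_1r_1^2/R_t^2 .
\end{equation}
By \eqref{noise} and \eqref{iss}, $\|z_t-X^*\|_{L^2}=O(R_t)$. The mean-square bound follows because $R_{t+1}\le r_k$ for $k<k_{t+1}$. Almost sure convergence follows from $\sum_tR_t^2<\infty$. $\hfill\Box$

Combining the two directions answers the first question.
\begin{corollary}\label{cor:iff}
Suppose a sensitive pair exists, and fix any $\eps>0$ and $0\le\delta<1$.
\begin{itemize}
\item[i)] A regular rate is attainable if and only if $S_p<\infty$.
\item[ii)] Some $(\eps,\delta)$-private algorithm converges in mean square on every instance if and only if $\gamma_k\to\infty$.
\end{itemize}
\end{corollary}
\textit{Proof}: Part i) is Theorems~\ref{thm:nec} and~\ref{thm:suf}.

If $\gamma_k\to\infty$, take $r_k^2=\max_{l\le k}l/(k\gamma_l)$. This sequence is nonincreasing and tends to zero. It is regular because $kr_k^2$ and $N_k/k$ are nondecreasing. Since $1/\gamma_k\le r_k^2$, we have $S_1\le r_1+\sum_{k\ge2}(r_{k-1}-r_k)<\infty$. So the rate is attainable even with $\delta=0$.

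Now let $\gamma_k$ be bounded, so that $S_p=\infty$ for every rate. For a convergent algorithm, Egorov's theorem gives a rate $r_k$ with $\E_\theta\min\{1,\|x_{2,k}-x_\theta^*\|\}\le r_k$ for all $k$ on a set of $\theta$ of positive measure. By Markov's inequality, this contradicts Theorem~\ref{thm:nec}. $\hfill\Box$

We turn to the second question. Put
\[
a_k=N_k^{-1/2}\ \text{ if }\delta=0,\qquad a_k=1/\gamma_k\ \text{ if }\delta>0 .
\]
The next theorem uses shorter blocks and averages the iterates, following Polyak and Juditsky \cite{PJ}. It needs a local smoothness condition.
\begin{assumption}\label{a4}
There are matrices $H_i$ such that $\|\nabla f_i(x)-\nabla f_i(x^*)-H_i(x-x^*)\|\le c\|x-x^*\|^2$. Moreover, $\E\|g_i(x,\xi)-g_i(x^*,\xi)\|^2\to0$ as $x\to x^*$.
\end{assumption}
Write $H=\sum_iH_i$ and $\Sigma=\sum_i\mathrm{Cov}(g_i(x^*,\xi))$. Strong convexity makes $H$ invertible.

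\begin{theorem}\label{thm:clt}
Suppose $\gamma_k/N_k\to0$ and $\sum_ka_k<\infty$. For every $\eps>0$, the blocks, noise scales and outputs of Algorithm~\ref{alg} can be chosen so that it is $(\eps,\delta)$-private and, for every agent and every instance satisfying Assumption~\ref{a4},
\[
\sqrt{N_k}\,(x_{i,k}-x^*)\longrightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})\quad\text{in distribution.}
\]
\end{theorem}
\textit{Proof}: We choose the parameters, check privacy, and then linearize.

{\it Step 1:} For $x\ge1$ define
\[
\eta(x)=\min\Big\{1,\ x^{-1/4}+\sup_{k:N_k\ge x}\Big[(\gamma_k/N_k)^{1/2}+\Big(\sum_{l\ge k}a_l\Big)^{1/2}\Big]\Big\}.
\]
This function is nonincreasing and tends to zero. Since $\sum_ka_k(\sum_{l\ge k}a_l)^{-1/2}<\infty$, it satisfies
\begin{equation}\label{eta}
\gamma_k/N_k=o(\eta(N_k)),\qquad\sum_ka_k/\eta(N_k)<\infty .
\end{equation}
Starting from a large $w_1$, define
\[
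T_t=\sum_{s\le t}w_s,\qquad w_{t+1}=(1+\eta(T_t))w_t,\qquad k_t=\min\{k:N_k\ge T_t\},\qquad\sigma_t=bT_t^{-1/2}.
\]
For a sequence $q_s$ write $[q]_t=T_t^{-1}\sum_{s\le t}w_sq_s$. The output is $x_{i,k}=[z_i]_t$ for $k_t\le k<k_{t+1}$, and $z_{i,1}$ for $k<k_1$.

Since $w_{t+1}/w_t\to1$, we have $w_t/T_t\to0$. Comparison with a geometric series gives $T_t\le2w_t/\eta(T_{t-1})$ for $t\ge2$. Hence $\eta(T_t)T_t\le2w_t$ for all $t$. If $w_1$ is large, then $N_{k_t}\le2T_t$ for all $t$, and
\[
0\le N_{k_t}-T_t<\gamma_{k_t}\le4w_t\,\frac{\gamma_{k_t}}{N_{k_t}\eta(N_{k_t})}.
\]
By \eqref{eta}, the right side is $o(w_t)$, and it is at most $w_t/2$ for all $t$ once $w_1$ is large. So the blocks are nonempty, $m_t/w_t\to1$, and $N_k/T_t\to1$ for $k_t\le k<k_{t+1}$. Also, $T_t\ge(1+T_t^{-1/4})^{t-1}$ gives $t=o(\sqrt{T_t})$.

{\it Step 2:} For $t\ge2$ and $k\in B_t$ we have $T_{t-1}\le N_k\le2T_t$, and hence $T_t/m_t\le c/\eta(N_k)$. If $p=1$, use $|B_t|/\sqrt{T_t}\le\sqrt2\sum_{k\in B_t}N_k^{-1/2}$. If $p=2$, use $|B_t|^2\le m_t\sum_{k\in B_t}1/\gamma_k$. In either case,
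\[
(\Delta_t\sqrt{T_t})^p\le c\,\frac{T_t}{m_t}\sum_{k\in B_t}a_k\le c\sum_{k\in B_t}\frac{a_k}{\eta(N_k)} .
\]
By \eqref{eta} and Lemma~\ref{lem:priv}, a large $b$ gives $(\eps,\delta)$-privacy.

{\it Step 3:} Write $U_t\approx U'_t$ if $\E\|U_t-U'_t\|=o(T_t^{-1/2})$. By \eqref{noise} and \eqref{iss}, each of $z_t-X^*$, $y_t$ and $v_t-\nabla F(X^*)$ is $O(w_t^{-1/2})$ in $L^2$. If $q_t$ is one of them, summation by parts gives
\[
\E\Big\|\sum_{s\le t}w_s(q_{s+1}-q_s)\Big\|\le c\sqrt{w_t}+c\sum_{s=2}^t\frac{w_s-w_{s-1}}{\sqrt{w_s}}=O(\sqrt{w_t})=o(\sqrt{T_t}).
\]
Averaging the two recursions of Algorithm~\ref{alg} therefore yields
\[
(A-I)[y]_t\approx0,\qquad(A-I)[z]_t\approx\alpha[y]_t .
\]
Note that $\|(A-I)U\|\ge(1-\lambda)\|WU\|$ for every $U$. The first relation thus gives $W[y]_t\approx0$, and the second gives $\one^T[y]_t\approx0$. Hence $[y]_t\approx0$, and then $W[z]_t\approx0$.

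Since $\one^Ty_s=\one^Tv_s$, we also have $\sum_j[v_j]_t\approx0$. Expand the gradients by Assumption~\ref{a4}. The averaged remainder has expected norm $O(t/T_t)=o(T_t^{-1/2})$, and $\sum_j\nabla f_j(x^*)=0$. Thus, for every $i$,
\[
H([z_i]_t-x^*)\approx-\sum_j[e_j]_t .
\]
The privacy noise in $[e_j]_t$ has second moment $O(T_t^{-2}\sum_{s\le t}w_s^2/T_s)=o(1/T_t)$.

A sample $\xi$ of block $s$ contributes $(w_s/m_s)(g_j(z_{j,s},\xi)-\nabla f_j(z_{j,s}))$ to $T_t[e_j]_t$. Replace this contribution by $g_j(x^*,\xi)-\nabla f_j(x^*)$. The replacement errors are martingale differences. Their second moments tend to zero as $s\to\infty$, by Assumptions~\ref{a2} and~\ref{a4} and bounded convergence. Therefore
\[
H([z_i]_t-x^*)\approx-\frac1{T_t}\sum_{k\le k_t}\sum_{l\le\gamma_k}\sum_jg_j(x^*,\xi_{j,k}^l).
\]
The innermost sums are $N_{k_t}$ independent, identically distributed vectors with mean zero and covariance $\Sigma$. The central limit theorem completes the proof. $\hfill\Box$

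\begin{remark}
The limit does not involve $\eps$, $\delta$ or the graph. It is the classical limit for a centralized nonprivate estimator using all the samples, and it is locally asymptotically minimax under the usual regularity conditions \cite{PJ,DuR}.
\end{remark}

\subsection{Oracle complexity analysis}
\begin{corollary}\label{cor:free}
Suppose a sensitive pair exists and $\gamma_k/N_k\to0$. Mean-square error $O(1/N_k)$ is attainable if and only if
\[
\sum_kN_k^{-1/2}<\infty\quad(\delta=0),\qquad\qquad\sum_k1/\gamma_k<\infty\quad(0<\delta<1).
\]
In that case, the algorithm of Theorem~\ref{thm:suf} reaches mean-square error $\zeta$ with $O(1/\zeta)$ sampled gradients and $O(\ln(1/\zeta))$ communication rounds.
\end{corollary}
\textit{Proof}: The rate $r_k=N_k^{-1/2}$ is regular, with $S_1=\sum_k(\sqrt{N_k}+\sqrt{N_{k-1}})^{-1}$ and $S_2=\sum_k1/\gamma_k$. Apply Corollary~\ref{cor:iff} and Theorem~\ref{thm:suf}, noting that each sample is used once and $N_{k+1}/N_k\to1$. $\hfill\Box$

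\begin{remark}
For these sample sizes there is no intermediate case. Privacy is either asymptotically free, as in Theorem~\ref{thm:clt}, or it inflates the error by an unbounded factor. The oracle bound in \cite[Corollary 3]{WZ} is about $\zeta^{-2}$.
\end{remark}

\section{Examples}
{\bf Polynomial sample sizes:} Let $\gamma_k=\lceil k^\gamma\rceil$. For $\gamma>1$, Corollary~\ref{cor:free} and Theorem~\ref{thm:clt} apply. For $0<\gamma\le1$ and $a>0$, the rate $r_k^2=k^{-2\gamma}(\ln k)^a$ is regular after changing finitely many terms. The terms of $S_p$ have order $k^{-1}(\ln k)^{-ap/2}$. This gives the following classification for every $\eps>0$.
\begin{center}
\begin{tabular}{c|c|c|c}
Sample sizes&Mean-square error&$\delta=0$&$0<\delta<1$\\\hline
$\gamma=0$&$o(1)$&impossible&impossible\\
$0<\gamma\le1$&$O(k^{-2\gamma}(\ln k)^a)$&if and only if $a>2$&if and only if $a>1$\\
$\gamma>1$&$O(k^{-1-\gamma})$&attainable&attainable
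\end{tabular}
\end{center}
For instance, the gradient-perturbation experiment of \cite{WZ} uses $\gamma=1.2$, with parameters for which the bound there is $O(k^{-0.1})$. The same sample sizes and budget allow $O(k^{-2.2})$.

{\bf Distributed mean estimation:} When the error bound is required at every iteration with no unspecified constant, $S_1$ also determines the size of the budget. Take the complete graph, $\ell_i(x,\xi)=\frac12\|x-\xi\|^2$ and samples in $[0,C]^d$. Let $\eps^*$ be the infimum of those $\eps$ for which an $(\eps,0)$-private algorithm has $\E\|x_{i,k}-x^*\|^2\le r_k^2$ for all $i$, all $k$ and all distributions. Put $\kappa=C\sqrt{d/n}$.

\begin{theorem}\label{thm:budget}
There is an absolute constant $c_0>0$ with the following property. If $r_k$ is a rate, $N_kr_k^2$ is nondecreasing, $r_{k+1}\ge r_k/2$ and $2\kappa/\sqrt{\gamma_1}\le r_1\le c_0\kappa$, then
\[
\min\{1,c_0\kappa S_1\}\le\eps^*\le36\,\kappa S_1 .
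\]
\end{theorem}
\textit{Proof}: {\it Upper bound.} Use the blocks of Theorem~\ref{thm:suf} with $1/4$ in place of $\rho$, so that $R_{t+1}>R_t/4$. Each agent broadcasts its block mean plus Laplace noise of scale $CR_t/(4\kappa)$. All agents output the average of the latest broadcasts. By \eqref{size}, $m_t\ge3\kappa^2/R_t^2$. For $k_t\le k<k_{t+1}$, the mean-square error is at most
\[
\kappa^2/(4m_t)+R_t^2/8<R_t^2/4<r_k^2 .
\]
As in Lemma~\ref{lem:priv}, the budget is at most $4\kappa[(\gamma_1r_1)^{-1}+4\sum_t(\gamma_{k_t}R_t)^{-1}]$. By \eqref{blocks}, this is at most $36\kappa S_1$.

{\it Lower bound.} Take an algorithm with the stated accuracy and $\eps\le1$. Draw independent uniform $\tau_{i,a}\in[0,1]$ for $i\le n$ and $a\le d$. Let coordinate $a$ of each sample of Agent $i$ be $C$ times an independent bit of mean $(3+\tau_{i,a})/8$. Let $V_{i,a,k}>0$ be the expected conditional variance of $\tau_{i,a}$ given all messages up to iteration $k$.

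The agents' parameters, samples and random numbers are independent across agents. They remain so given the messages, because each message depends only on earlier messages and on its sender's variables. This is the rectangle property of protocols \cite{BJKS}. Since $x_{n,k}$ depends only on the messages and the variables of Agent $n$,
\[
r_k^2\ge\frac{C^2}{64n^2}\sum_{i<n}\sum_aV_{i,a,k}\ge\frac{\kappa^2}{128}\operatorname{avg}V_{i,a,k},
\]
where the average is over $i<n$ and $a\le d$. By Jensen's inequality,
\begin{equation}\label{jensen}
\kappa/r_k\le\sqrt{128}\,\operatorname{avg}V_{i,a,k}^{-1/2}.
\end{equation}

Fix $i$, $a$ and $K$, and write $V_k=V_{i,a,k}$. Regard the bits of this coordinate of Agent $i$ as the input, and simulate everything else. Output the conditional mean of $\tau_{i,a}$ given the messages, rounded to $\sqrt{V_k}\,\mathbb Z$. This is an $(\eps,0)$-private causal mechanism, and we take $w=1/8$ and $\theta_0=3/8$.

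Apply Markov's inequality twice. For a set of $\tau$ of measure at least $1/2$, the $k$th output is within $3\sqrt{V_k}$ of $\tau$ with probability at least $1/2$. Choosing points more than $6\sqrt{V_{K_j}}$ apart gives a packing with $\beta=1/2$ and $\Pi_j\ge V_{K_j}^{-1/2}/24$ whenever $2^j\ge\gamma_1$. By \eqref{pack1},
\[
\sum_{j:2^j\ge\gamma_1}2^{-j}V_{K_j}^{-1/2}\le c\,(\eps+1/\gamma_1).
\]
Together with \eqref{jensen} and \eqref{group}, this gives $\kappa S_1(K)\le c_1(\eps+1/\gamma_1)$ for an absolute constant $c_1$. Finally, $1/\gamma_1\le r_1S_1(K)\le c_0\kappa S_1(K)$. Taking $c_0=1/(2c_1)$ gives $\eps\ge c_0\kappa S_1(K)$ for every $K$. $\hfill\Box$

\section{Concluding remarks}
For nondecreasing sample sizes and regular rates, the series \eqref{S} decides whether a rate is compatible with a finite privacy budget over infinitely many iterations. Its divergence rules out every algorithm, and its convergence allows the rate with an arbitrarily small budget. The same test identifies when privacy is asymptotically free. Questions left open include the characterization for nonmonotone sample sizes or irregular rates, and the sharp dependence of the budget on $L/\mu$ and on the graph for general costs.

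\section*{Appendix A. Lemmas}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\begin{lemma}\label{lem:couple}
Let $\gamma$ be a positive integer and $2w\le\theta\le\theta'\le1-2w$, with $\theta'-\theta\le w/\gamma$. A vector of $\gamma$ independent bits of mean $\theta$ can be coupled with such a vector of mean $\theta'$ so that they always differ in at most one position.
\end{lemma}
\textit{Proof}: Let $X,X'$ be the binomial numbers of ones. For $0\le l<\gamma$,
\begin{align*}
\mathbb P(X'>l)-\mathbb P(X>l)&=\int_\theta^{\theta'}(\gamma-l)\binom\gamma ls^l(1-s)^{\gamma-l-1}ds\\
&\le\frac{\gamma(\theta'-\theta)}{1-\theta}\Big(\frac{\theta'}\theta\Big)^\gamma\mathbb P(X=l)\le\frac{\sqrt e}2\,\mathbb P(X=l).
\end{align*}
Hence $\mathbb P(X>l)\le\mathbb P(X'>l)\le\mathbb P(X+1>l)$ for all $l$. The quantile coupling therefore has $X\le X'\le X+1$. Place the ones in the first $X$, respectively $X'$, positions of a common independent uniform permutation. $\hfill\Box$

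The next lemma is a pathwise form of the usual three-error analysis of gradient tracking \cite{QL,PN}.
\begin{lemma}\label{lem:stab}
For a deterministic constant $c$, Algorithm~\ref{alg} satisfies
\[
\|z_t-X^*\|+\|y_t\|\le c\Big(\rho^t+\sum_{s\le t}\rho^{t-s}\|e_s\|\Big).
\]
\end{lemma}
\textit{Proof}: Let bars denote averages over agents. Induction gives $\bar y_t=\bar v_t$, so $\bar z_{t+1}=\bar z_t-\alpha\bar v_t$. Put $U_t=\sqrt n\|\bar z_t-x^*\|$, $Y_t=\|Wz_t\|$ and $G_t=\|Wy_t\|$. We have $\sqrt n\|\bar v_t-\nabla f(\bar z_t)/n\|\le LY_t+\|e_t\|$, and hence
\begin{equation}\label{ybound}
\|y_t\|\le G_t+LU_t+LY_t+\|e_t\| .
\end{equation}
Since $\alpha\le1/L$, a gradient step for $f/n$ contracts the distance to $x^*$ by the factor $1-\alpha\mu$. Also, $\|z_{t+1}-z_t\|\le2Y_t+\alpha\|y_t\|$. Therefore
\begin{align*}
U_{t+1}&\le(1-\alpha\mu)U_t+\alpha LY_t+\alpha\|e_t\|,\\
Y_{t+1}&\le\lambda Y_t+\alpha G_t,\\
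G_{t+1}&\le\lambda G_t+2LY_t+\alpha L\|y_t\|+\|e_t\|+\|e_{t+1}\| .
\end{align*}
Let $M_t=\max\{\mu U_t/(2L),\,Y_t,\,(1-\lambda)G_t/(8L)\}$. The choice of $\alpha$ gives
\[
\frac{8\alpha L}{1-\lambda}\le\frac{1-\lambda}2,\qquad\frac{8\alpha L}{1-\lambda}+\frac{2\alpha L^2}\mu+\alpha L\le1,\qquad\frac{1+\lambda}2\le\rho .
\]
Apart from the terms in $e_t$ and $e_{t+1}$, the three entries of $M_{t+1}$ are thus at most $\rho M_t$, $\frac{1+\lambda}2M_t$ and $\frac{1+\lambda}2M_t$. Hence $M_{t+1}\le\rho M_t+c(\|e_t\|+\|e_{t+1}\|)$. Iterate from $M_1\le c(1+\|e_1\|)$ and use \eqref{ybound}. $\hfill\Box$

\end{document}
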